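\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{On the cones $C$ for which $C$-Pareto dominance holds in decomposably $C$-antichain-convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines all closed cones $C$, convex or not, such that the convex hull of every decomposably $C$-antichain-convex set $Y$ is included in $Y-C$. They are the cones that include the convex hull of $C\setminus-C$ and for which $C\cup-C$ is, within its span, the union of two opposite convex cones, the complement of such a union, or the set where a quadratic form is nonnegative. The classification is valid in every dimension and fails without closedness. The paper also determines the closed cones for which convexifying such a set $Y$ never alters its Pareto optima.
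\end{abstract}

\section{Introduction}

A non-convex feasible set is often replaced by its convex hull, and one then wants to know whether anything better has become feasible. Ceparano and Quartieri studied this issue for a class of sets defined through a cone $C$. Following \cite{CQa}, a set is $C$-antichain-convex if it includes the segment between any two of its points whose difference lies outside $C\cup-C$. It is decomposably $C$-antichain-convex if it is a finite Minkowski sum of such sets. The main result of \cite{CQb}, Theorem 3 there, says that every decomposably $C$-antichain-convex set $Y$ satisfies
\begin{equation}
\co(Y)\subseteq Y-\co(C\cup\{0\}).\label{OLD}
\end{equation}

The cone in (\ref{OLD}) is arbitrary, but the conclusion concerns its convex hull. Non-convex cones describe intransitive relations, such as majority rules, and their convex hull is often the whole space. In that case (\ref{OLD}) says nothing. We therefore ask for which cones one always has
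\begin{equation}
\co(Y)\subseteq Y-C,\label{NEW}
\end{equation}
and we call them dominance cones.

One might expect transitivity to be the only possible reason for (\ref{NEW}). Theorem \ref{MAIN} shows that, for closed cones, there are exactly two more. A closed cone $C$ is a dominance cone if and only if it includes the convex hull of $C\setminus-C$ and, within the span of $C$, one of the following holds: $C\cup-C$ is the union of two opposite convex cones; its complement is such a union; or it is the set where a quadratic form is nonnegative. For instance, (\ref{NEW}) holds for the cone of price--quantity variations $(p,y)$ with $p\cdot y\geq0$, which expresses the law of supply. Decomposability is what makes the list so short. It allows $Y$ to be the vertex set of a parallelogram, and these four-point sets already force the three alternatives.

Some ingredients have a long history. For convex $C$, the inclusion (\ref{NEW}) is the result of \cite{CQb}. In the quadratic case we use the variance identity that underlies the extension theorems of Kirszbraun \cite{Kir}, Minty \cite{Min} and Debrunner and Flor \cite{DF}. The closest converse known to us is that of Sch\"{o}nbeck \cite{Sch}, which concerns the extension of contractions between normed spaces. Our necessity proof passes through subsets of projective space that meet every line in a connected set: see \cite{Kne,GV,BC}. The alternative between convex surfaces and ruled quadrics in projective three-space is classical (see Kneser \cite{Kne} and Marchaud \cite{Mar}), and we claim no priority for it. We prove the version that we need, Theorem \ref{TRI}, in full. What is new is the characterization of (\ref{NEW}) and the results of Sect.~\ref{CONS}. Finally, antichain-convexity is a form of lamination convexity, whose hulls are studied in \cite{MP,MMM}; we do not use that theory.

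Sect.~\ref{PRE} reduces the question to finite sets. Sect.~\ref{PROJ} classifies projectively convex cones. Sect.~\ref{DOM} proves the main result and examines its hypotheses. Sect.~\ref{CONS} deals with disjoint convex hulls and with Pareto optima.

\section{\label{PRE}Definitions, notation and preliminary facts}

\paragraph*{Spaces and cones}
Throughout, $V$ is a real vector space (RVS) and $[a,b]$ is the segment joining $a$ and $b$. A \textbf{plane} is a two-dimensional linear subspace. A \textbf{quadratic form} is a function $v\mapsto\beta(v,v)$ with $\beta$ bilinear. A \textbf{cone} is a set $C$ with $\lambda C\subseteq C$ for all $\lambda>0$. It is \textbf{symmetric} iff $C=-C$, \textbf{pointed} iff $C\cap-C\subseteq\{0\}$, and \textbf{finitely closed} iff it contains $0$ and meets every finite-dimensional subspace in a closed set. Every nonempty closed cone in a topological RVS is finitely closed. Given a cone $C$, we put
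\[
\Gamma=C\cup-C\qquad\text{and}\qquad C^{s}=C\setminus-C.
\]

\paragraph*{Cone-based notions}
Let $C$ be a cone containing $0$. The first two notions below are taken from \cite{CQa}. A set $Y\subseteq V$ is:
\begin{itemize}
\item \textbf{$C$-antichain-convex} iff $[x,y]\subseteq Y$ whenever $x,y\in Y$ and $x-y\notin\Gamma$;
\item \textbf{decomposably $C$-antichain-convex} iff it is the Minkowski sum of finitely many $C$-antichain-convex sets;
\item a \textbf{chain} iff $Y-Y\subseteq\Gamma$;
\item a \textbf{block} iff it is the Minkowski sum of finitely many nonempty finite chains.
\end{itemize}
A vector $y$ is \textbf{$C$-Pareto dominated} by $z$ iff $z\in y+C$. We call $C$ a \textbf{dominance cone} iff (\ref{NEW}) holds for every decomposably $C$-antichain-convex set $Y$.

\begin{lemma}
\label{BLOCK}Let $C$ be a cone containing $0$.
\begin{enumerate}
\item If $Y$ is decomposably $C$-antichain-convex and $y\in\co(Y)$, then $y$ lies in the relative interior of $\co(A)$ for some block $A\subseteq Y$.
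\item $C$ is a dominance cone if and only if every block $A$ with $0\in\co(A)$ meets $C$.
\item If $A$ is a block, then each nonempty face of the polytope $\co(A)$ is the convex hull of a block included in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $Y=\sum Y_i$ with each $Y_i$ $C$-antichain-convex, and $y=\sum y_i$ with $y_i\in\co(Y_i)$. Take $A_i\subseteq Y_i$ of least cardinality such that $y_i\in\co(A_i)$. All the weights representing $y_i$ are then positive. If two points of $A_i$ had their difference outside $\Gamma$, their weighted average would lie in $Y_i$ and could replace both. So $A_i$ is a chain, and $A=\sum A_i$ is as required.

2. Blocks are decomposably $C$-antichain-convex, which gives necessity. Sufficiency follows from part 1, since translates of blocks are blocks.

3. A face is the set of maximizers of a linear functional. Replace each chain in the decomposition of $A$ by the set of maximizers of that functional on the chain.
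\end{proof}

\section{\label{PROJ}Projectively convex cones}

\subsection{Preliminary definitions and facts}

A symmetric cone $S$ is \textbf{projectively convex} iff
\[
a,b\in S\ \Rightarrow\ [a,b]\subseteq S\text{ or }[a,-b]\subseteq S.
\]
This implication is automatic when $a$ and $b$ are linearly dependent. A symmetric cone $S$ containing $0$, with $W=\spn(S)$, is:
\begin{itemize}
\item of \textbf{convex type} iff $S=K\cup-K$ for some convex cone $K$;
\item of \textbf{co-convex type} iff $W\setminus S=K\cup-K$ for some convex cone $K$;
\item of \textbf{quadratic type} iff $S=\{w\in W:q(w)\geq0\}$ for some quadratic form $q$ on $W$.
\end{itemize}

\begin{lemma}
\label{BASIC}Let $S$ be a nonempty projectively convex cone in $V$. In parts 2--4 assume that $V$ is finite-dimensional.
\begin{enumerate}
\item $V\setminus S$ is projectively convex.
\item $\cl(S)$ and $\inte(S)$ are projectively convex.
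\item If $S$ is closed and spans $V$, then $S=\cl(\inte(S))$.
\item If $S$ is open, $0\notin S$ and $S\cup\{0\}$ includes no plane, then $S=K\cup-K$ for some open convex cone $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $a,b\notin S$ be independent. Suppose that $u\in[a,b]\cap S$ and $v\in[a,-b]\cap S$. Then $[u,v]$ contains a positive multiple of $a$, and $[u,-v]$ contains a positive multiple of $b$. Neither segment lies in $S$: a contradiction.

2. For the closure, approximate $a$ and $b$ and pass to a subsequence along which the same alternative holds. The claim on the interior then follows from part 1.

3. Suppose $S$ includes a nonempty relatively open subset $O$ of a subspace $E$, and let $b\in S$. The two closed sets $\{a:[a,\pm b]\subseteq S\}$ cover $O$, so one of them includes a nonempty relatively open $O'\subseteq O$. After changing the sign of $b$ if necessary,
\[
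\{sa+tb:a\in O',\ s>0,\ t>0\}\subseteq S.
\]
The set on the left is open in $E+\R b$ and has $b$ in its closure. Starting from $E=\{0\}$ and adding one dimension at a time, we get $\inte(S)\neq\emptyset$. Taking $E=V$ then gives the claim.

4. The two sets $R_{\pm}=\{(a,b)\in S\times S:[a,\pm b]\subseteq S\}$ are open and cover $S\times S$. They are disjoint, since a pair in both would span a plane included in $S\cup\{0\}$. Let $K$ be a connected component of $S$; it is an open cone. The connected set $K\times K$ meets $R_+$ and hence lies in $R_+$, so $K$ is convex. For $a\in K$ and $b\in S$, one of $b$ and $-b$ is joined to $a$ within $S$. Thus $S=K\cup-K$.
\end{proof}

\begin{remark}
\label{TYPES}Cones of the three types are projectively convex. This is clear for $K\cup-K$ and follows for its complement from part 1 of Lemma \ref{BASIC}. For the quadratic type, choose the sign that makes the mixed term of $q(sa\pm tb)$ nonnegative.
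\end{remark}

\begin{lemma}
\label{PARA}Let $S$ be a finitely closed symmetric cone. If for all $a,b\in S$ at least one of $a+b$ and $a-b$ belongs to $S$, then $S$ is projectively convex.
\end{lemma}

\begin{proof}
It suffices to show that $V\setminus S$ is projectively convex. Suppose that $u,v\notin S$ are independent and that both $[u,v]$ and $[u,-v]$ meet $S$. Let $a$ and $b$ be the points of $S$ nearest to $u$ on these two segments. Then $\alpha a+\beta b\notin S$ for all $\alpha,\beta>0$. Also, $v=\alpha a-\beta b$ for some $\alpha,\beta>0$. So the elements $\alpha a$ and $\beta b$ of $S$ violate the hypothesis.
\end{proof}

\subsection{\label{FIN}The finite-dimensional case}

In this subsection $V$ is finite-dimensional and $S\neq V$ is a nonempty closed projectively convex cone spanning $V$. Put
\[
G=\inte(S),\qquad N=V\setminus S,\qquad\Sigma=\bd(S).
\]
By Lemma \ref{BASIC}, $G$ and $N$ are nonempty open projectively convex cones, neither contains $0$, and $\Sigma$ is the boundary of each. A plane $P$ is \textbf{positive} iff $P\setminus\{0\}\subseteq G$, \textbf{negative} iff $P\setminus\{0\}\subseteq N$, and \textbf{secant} iff it meets both $G$ and $N$. The next four lemmas show that $S$ is of quadratic type as soon as positive and negative planes both exist.

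\begin{lemma}
\label{SEC}If $a\in G$ and $b\in N$, then $[a,b]$ meets $\Sigma$ exactly once. Consequently, a secant plane meets $\Sigma$ in exactly two lines through $0$.
\end{lemma}

\begin{proof}
The segment meets $\Sigma$ by connectedness. Suppose it contains distinct $x,y\in\Sigma$, in the order $a,x,y,b$. Choose $x'\in N$ close to $x$ and $y'\in G$ close to $y$. The affine line through $x'$ and $y'$ contains points $a'\in G$ and $b'\in N$ close to $a$ and $b$, in the order $a',x',y',b'$. Then $[y',a']$ contains $x'$, while $[y',-a']$ contains a positive multiple of $b'$. This contradicts the projective convexity of $G$. For the last claim, consider $[a,b]$ and $[-a,b]$.
\end{proof}

\begin{lemma}
\label{THREE}Let $E$ be a three-dimensional subspace that meets $G$ and $N$ and includes neither a positive nor a negative plane. Then $\Sigma\cap E$ is the union of two distinct planes.
\end{lemma}

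\begin{proof}
By part 4 of Lemma \ref{BASIC}, $G\cap E=K_1\cup-K_1$ and $N\cap E=K_2\cup-K_2$, where $K_1,K_2$ are convex cones open in $E$. Separating $K_1$ from $K_2$ and from $-K_2$ gives linear functionals $f,g$ on $E$ with
\[
K_1\subseteq\{f>0,\ g>0\},\qquad K_2\subseteq\{f<0,\ g>0\}.
\]
Thus $\{fg=0\}\subseteq\Sigma$. The functionals $f,g$ are independent on each secant plane in $E$. By Lemma \ref{SEC}, such a plane meets $\Sigma$ only where $fg=0$. So its points with $g>0$ lie in $K_1$ when $f>0$ and in $K_2$ when $f<0$.

Choose coordinates $(f,g,h)$ on $E$ in which the plane $h=0$ is secant. For some $\delta>0$ the planes $h=\pm\delta g$ are secant too. Hence $(\varepsilon,1,0)\in K_1$ and $(-\varepsilon,1,\pm\delta)\in K_2$ for all $\varepsilon>0$. For either sign these two vectors span a secant plane, which contains
\[
\Bigl(s,\ 1,\ \pm\delta\,\frac{\varepsilon-s}{2\varepsilon}\Bigr)\quad\text{for all }s\in\R.
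\]
Take $s=1$ and $s=-1$, and let $\varepsilon\to0$. By convexity, $K_1\supseteq\{(1,1)\}\times\R$ and $K_2\supseteq\{(-1,1)\}\times\R$. So every plane in $E$ that does not include the $h$-axis is secant. These planes cover $\{fg\neq0\}$, whence $\Sigma\cap E=\{fg=0\}$.
\end{proof}

\begin{lemma}
\label{FOUR}Let $E=P_+\oplus P_-$, where $P_+$ is a positive plane and $P_-$ is a negative plane. Then some quadratic form on $E$ is positive on $G\cap E$, negative on $N\cap E$ and zero on $\Sigma\cap E$.
\end{lemma}

\begin{proof}
In this proof only, points, lines and planes are those of the three-dimensional projective space of $E$. Thus $P_+$ and $P_-$ are lines. A \emph{ruling} is a line included in $\Sigma$.

The planes that include a line lying in $G$ form an open set, and so do those that include a line lying in $N$. These two sets are disjoint, because coplanar lines meet. Call the remaining planes \emph{neutral}. Every plane meets $P_+$ and $P_-$, so by Lemma \ref{THREE} the intersection of $\Sigma$ with a neutral plane is the union of two rulings. Any plane through a ruling is neutral, again because coplanar lines meet. In particular, no three rulings are coplanar.

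\emph{Each $x\in\Sigma$ lies on at least two rulings.} Let $\ell$ be the line through $x$ that meets $P_+$ and $P_-$. The planes through $\ell$ form a circle, which meets both open sets above. A circle with at most one point removed is connected, so at least two of these planes are neutral. Each includes a ruling through $x$. The two rulings differ, since $\ell$ is not a ruling.

\emph{No three rulings are concurrent.} Suppose the distinct rulings $m_1,m_2,m_3$ pass through $o$. Take $x\in m_1$ other than $o$, and a ruling $r\neq m_1$ through $x$. Then $o\notin r$. The line $r$ meets the plane of $m_2$ and $m_3$ at a point of $\Sigma$, say a point of $m_2$. So $r,m_1,m_2$ are coplanar, which is impossible.

Now fix a ruling $m$ and three planes through it, and let $m_1,m_2,m_3$ be the other rulings in these planes. Two of them could meet only on $m$, so they are pairwise skew. Identify $E$ with $\R^2\times\R^2$ so that they become $\{(x,0)\}$, $\{(0,y)\}$ and $\{(x,x)\}$. The form $q(x,y)=\det(x,y)$ has signature $(2,2)$ and vanishes on all three. A plane through $m_1$ meets $m_2$ and $m_3$ in two points off $m_1$. Within that plane, both $\Sigma$ and $\{q=0\}$ consist of $m_1$ and the line joining those two points. Hence $\Sigma\cap E=\{q=0\}$. The sets $\{q>0\}$ and $\{q<0\}$ are connected, so they are $G\cap E$ and $N\cap E$ in some order.
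\end{proof}

\begin{lemma}
\label{QUAD}If there are a positive plane and a negative plane, then $S$ is of quadratic type.
\end{lemma}

\begin{proof}
Let $P$ be a negative plane. Each point of $N$ is joined to $P\setminus\{0\}$ by a segment in $N$, so $N$ is connected.

Moreover, each $v\in N$ lies in a negative plane. To see this, assume $v\notin P$. If $a,b$ are distinct points of $S\cap(v+P)$, then the midpoint of $[a,-b]$ lies in $N$, so $[a,b]\subseteq S$. Thus $S\cap(v+P)$ is closed and convex, and it does not contain $v$. Some line $v+\R p$ with $p\in P\setminus\{0\}$ therefore misses it, and $\spn\{v,p\}$ is negative.

Fix $e\neq0$ in a positive plane. The set $D$ of vectors that span a positive plane together with $e$ is open and nonempty. For $v\in N$, Lemma \ref{SEC} gives exactly two numbers $s_1<0<s_2$ with $v+s_ie\in\Sigma$. Put
\[
Q(v)=s_1s_2<0.
\]
Given $w\in D$ and $v\in N$, let $E$ be the sum of $\spn\{e,w\}$ and a negative plane through $v$. Let $q_E$ be the form of Lemma \ref{FOUR}, normalized by $q_E(e)=1$. For $u\in N\cap E$, the product of the roots of $s\mapsto q_E(u+se)$ is $q_E(u)$. So
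\begin{equation}
Q=q_E\quad\text{on }N\cap E.\label{AGREE}
\end{equation}
In particular $t\mapsto Q(v+tw)$ is, where defined, a polynomial of degree at most two.

Choose a basis of $V$ in $D$. On every open coordinate box in $N$, the function $Q$ has degree at most two in each variable, so it is a polynomial by Lagrange interpolation. As $N$ is connected, $Q$ is the restriction of a single polynomial $q$. As $Q(\lambda v)=\lambda^2Q(v)$ for $\lambda>0$, $q$ is a quadratic form. It is negative on $N$.

It remains to show that $q\geq0$ on $S$. Consider the open set $\Omega=N+\R e$. For $v\in N$ the identity $q(v+se)=(s-s_1)(s-s_2)$ holds for small $s$, hence for all $s$. Since $v+se\in N$ for $s_1<s<s_2$, we get $q>0$ on $G\cap\Omega$.

Next let $w\notin\cl(\Omega)$; in particular $w\notin\R e$. The open set $V\setminus\cl(\Omega)$ misses $N$, so it lies in $G$. It is invariant under nonzero scalars and under translations by $\R e$, so $w\in D$. By (\ref{AGREE}), $q$ and $q_E$ coincide on the corresponding subspace $E$, whence $q(w)>0$.

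Thus $q>0$ on $G\setminus\bd(\Omega)$. This set is dense in $G$, and therefore in $S$.
\end{proof}

\subsection{Arbitrary dimension}

\begin{theorem}
\label{TRI}Every finitely closed projectively convex cone $S$ in a RVS is of convex, co-convex or quadratic type.
\end{theorem}

\begin{proof}
We may assume that $S$ spans $V$ and that $S\neq V$. Suppose first that $V$ is finite-dimensional. If there is no positive plane, parts 3 and 4 of Lemma \ref{BASIC} give $G=K\cup-K$ and $S=\cl(K)\cup-\cl(K)$ with $K$ convex. If there is no negative plane, part 4 shows that $S$ is of co-convex type. Otherwise Lemma \ref{QUAD} applies.

In general, let $\mathcal{F}$ be the directed family of subspaces spanned by finitely many elements of $S$. Each of the first two types passes from $S\cap E$ to $S\cap E'$ when $E'\subseteq E$ are in $\mathcal{F}$.

Suppose every $S\cap E$ with $E\in\mathcal{F}$ is of one of the first two types. By directedness, one of these types is shared by all of them. So, with $T=S$ or $T=V\setminus S$, there are convex cones $K_E$ such that $T\cap E=K_E\cup-K_E$ for all $E\in\mathcal{F}$. Take an ultrafilter $\mathcal{U}$ on $\mathcal{F}$ that contains $\{E:E\supseteq E'\}$ for each $E'\in\mathcal{F}$. Then $K=\{v:\{E:v\in K_E\}\in\mathcal{U}\}$ is a convex cone with $T=K\cup-K$.

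Suppose instead that some $S\cap E_0$ is of neither type, and fix $v_0\in E_0\setminus S$. For every $E\supseteq E_0$ in $\mathcal{F}$ we have $S\cap E=\{q_E\geq0\}$ for a form with $q_E(v_0)=-1$. This form is unique. Indeed, the open set $\{q_E>0\}$ is nonempty, as $S\cap E$ is not a subspace. For $w$ in that set, $\{s:w+sv_0\in S\}$ is an interval $[s_1,s_2]$, and any such form takes the value $-s_1s_2$ at $w$. By uniqueness the forms $q_E$ are compatible, so they define a quadratic form $q$ on $V$ with $S=\{q\geq0\}$.
\end{proof}

\section{\label{DOM}Characterization of dominance cones}

\subsection{Main result}

Lemma \ref{AVOID} establishes a property that the three types share, for three different reasons. Theorem \ref{MAIN} combines it with a maximization argument that handles non-symmetric cones.

\begin{lemma}
\label{AVOID}Let $C$ be a cone such that $\Gamma$ is of convex, co-convex or quadratic type. If $A$ is a block and $\co(A)$ meets $\Gamma$, then $A$ meets $\Gamma$.
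\end{lemma}

\begin{proof}
Write $A=\sum A_i$ with finite chains $A_i$, and let $z\in\co(A)\cap\Gamma$. Differences of elements of $A$ lie in $W=\spn(\Gamma)$, so $A\subseteq W$.

\emph{Convex type.} The cone $K$ totally preorders each $A_i$. Adding up greatest elements, and then least elements, gives $a,b\in A$ with $a-z\in K$ and $z-b\in K$. If $z\in K$ then $a\in K$, and if $z\in-K$ then $b\in-K$.

\emph{Co-convex type.} Suppose $A$ misses $\Gamma$, so that $A\subseteq K\cup-K$. The difference of an element of $K$ and an element of $-K$ lies in $K$, hence outside $\Gamma$. On the other hand, changing one summand at a time connects any two elements of $A$ by steps in $\Gamma$. So $A\subseteq K$ or $A\subseteq-K$. The same then holds for $\co(A)$, contrary to $z\in\Gamma$.

\emph{Quadratic type.} Write $z=\sum z_i$ with $z_i\in\co(A_i)$. Take independent random vectors $\xi_i$ with values in $A_i$ and mean $z_i$, and let $\xi_i'$ be an independent copy of $\xi_i$. Put $\xi=\sum\xi_i=z+\sum(\xi_i-z_i)$. The mixed terms in the expansion of $q(\xi)$ have mean zero, so
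\begin{equation}
\mathbb{E}\,q(\xi)=q(z)+\tfrac12\sum\nolimits_i\mathbb{E}\,q(\xi_i-\xi_i')\geq0.\label{VAR}
\end{equation}
Hence some value of $\xi$ lies in $\Gamma$.
\end{proof}

\begin{theorem}
\label{MAIN}Let $C$ be a finitely closed cone in a RVS. The following are equivalent.
\begin{enumerate}
\item $C$ is a dominance cone.
\item $\co(C^s)\subseteq C$ and, for all $a,b\in\Gamma$, at least one of $a+b$ and $a-b$ belongs to $\Gamma$.
\item $\co(C^s)\subseteq C$ and $\Gamma$ is of convex, co-convex or quadratic type.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. For $a,b\in\Gamma$, the block $\{a,-a\}+\{b,-b\}$ has $0$ in its convex hull, so it meets $C$. Hence $a+b\in\Gamma$ or $a-b\in\Gamma$.

Now suppose $w\in\co(C^s)\setminus C$. As $C^s$ is a cone, $w=s_1+\dots+s_m$ with $s_i\in C^s$. The cone $U=\spn\{s_1,\dots,s_m\}\setminus C$ is open in that span and contains $w,-s_1,\dots,-s_m$. Put
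\[
A_0=\{w\},\qquad A_i=A_{i-1}+\{0,-t_is_i\},
\]
where $t_i\geq1$ is so large that $t_i^{-1}A_{i-1}-s_i\subseteq U$. By induction, $A_m$ is a block included in $U$. But $0=w-\sum s_i\in\co(A_m)$, contrary to part 2 of Lemma \ref{BLOCK}.

$2\Rightarrow3$. Apply Lemma \ref{PARA} and Theorem \ref{TRI} to $\Gamma$.

$3\Rightarrow1$. Suppose that a block $A$ with $0\in\co(A)$ misses $C$. By Lemma \ref{AVOID} it meets $\Gamma$. Thus
\[
A\cap\Gamma=\{-s_1,\dots,-s_m\}\quad\text{with }m\geq1\text{ and }s_i\in C^s.
\]
The cone $H$ of nonnegative combinations of the $s_i$ lies in $C$. We have $0\notin\co\{s_1,\dots,s_m\}$, since otherwise some $-s_i$ would lie in $H$. So there is a linear functional $f$ with $f(s_i)>0$ for all $i$.

Let $z$ maximize $f$ on the polytope $\co(A)\cap H$. This polytope contains $0$, so $f(z)\geq0$. Let $F$ be the face of $\co(A)$ that has $z$ in its relative interior. By part 3 of Lemma \ref{BLOCK}, $F$ is the convex hull of a block included in $A$. Since $z\in\Gamma$, Lemma \ref{AVOID} shows that this block contains some $-s_i$. For small $\varepsilon>0$ the point
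\[
z+\varepsilon(z+s_i)
\]
then lies in $F\cap H$, and $f$ is larger there than at $z$. This contradiction and part 2 of Lemma \ref{BLOCK} complete the proof.
\end{proof}

\begin{corollary}
A finitely closed pointed cone is a dominance cone if and only if it is convex.
\end{corollary}

\begin{proof}
Here $C^s=C\setminus\{0\}$. So $\co(C^s)\subseteq C$ holds exactly when $C$ is convex, and then $\Gamma$ is of convex type.
\end{proof}

\begin{corollary}
Let $X$ and $Z$ be nonzero normed spaces. Then
\[
C=\{(x,z)\in X\times Z:\|z\|\leq\|x\|\}
\]
is a dominance cone if and only if $\dim X=1$, or $\dim Z=1$, or both norms come from inner products.
\end{corollary}

\begin{proof}
In the three cases $C$ is of convex, co-convex and quadratic type, respectively. Conversely, let $C$ be a dominance cone and take planes $X'\subseteq X$ and $Z'\subseteq Z$. Lemma \ref{FOUR}, applied in $X'\times Z'$, gives a form $q$ with the sign of $\|x\|-\|z\|$. For unit vectors $x,z$ we have
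\[
0=q(x,z)+q(x,-z)=2q(x,0)+2q(0,z).
\]
So $q(x,0)$ and $-q(0,z)$ equal one positive constant on the two unit circles. Both norms therefore satisfy the parallelogram law.
\end{proof}

\begin{remark}
Non-symmetric examples exist for all three types. Let $S\subseteq\R^n$ be a closed cone of one of the types, and let $K\subseteq S\setminus\{0\}$ be an open convex cone. Then $C=S\setminus-K$ has $\Gamma=S$ and $C^s=K$, so it is a dominance cone.
\end{remark}

\begin{remark}
For $1\leq k\leq n$, let $C$ consist of the vectors of $\R^n$ with at least $k$ nonnegative coordinates, as in a voting rule with quota $k$. Then $C$ is a dominance cone exactly when $k=1$ or $k=n$. For $k=n$ it is convex. For $k=1$ we have $\Gamma=\R^n$ and $C^s=\R^n_{++}$. For $1<k<n$, the $n$ vectors with one coordinate $-n$ and all others $1$ lie in $C^s$, while their sum is not in $C$.
\end{remark}

\subsection{On the hypotheses}

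Neither decomposability nor closedness can be removed from Theorem \ref{MAIN}.

\paragraph*{Decomposability}
Let $C$ be the union of the two axes of $\R^2$. Each chain lies on a horizontal or a vertical line. So the proof of part 1 of Lemma \ref{BLOCK} gives (\ref{NEW}) for every $C$-antichain-convex $Y$. Yet (\ref{NEW}) fails for $Y=\{(\pm1,0)\}+\{(0,\pm1)\}$. We do not classify the larger family of cones that arises when only one summand is allowed.

\paragraph*{Closedness}
We use a known solution of the parallelogram law that is not a quadratic form (see \cite{Kur,Gle}). Let $d:\R\to\R$ be a nonzero derivation, that is, an additive map with $d(st)=s\,d(t)+t\,d(s)$. Such maps exist by the axiom of choice. Let $d$ act on $\R^2$ coordinatewise, and put
\[
q(v)=\det(v,dv),\qquad C=\{v\in\R^2:q(v)\geq0\}.
\]
Since $q(\lambda v)=\lambda^2q(v)$, the set $C$ is a symmetric cone. Since $d$ is additive, the identity in (\ref{VAR}) holds with $\det(z,\mathbb{E}\,d\xi)$ in place of $q(z)$. This term vanishes for $z=0$, so $C$ is a dominance cone by part 2 of Lemma \ref{BLOCK}.

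Now $C$ contains $(1,0)$ and $(0,1)$. If $d(t_0)<0$, it contains no $(1,t)$ with $t\in t_0+\mathbb{Q}$. So $C$ is not projectively convex, and by Remark \ref{TYPES} it is of none of the three types.

\section{\label{CONS}Disjoint convex hulls and Pareto optima}

\subsection{Disjointness without upwardness}

Theorem 6 in \cite{CQb} obtains disjoint convex hulls when one of two disjoint sets is stable under addition of $C$. Corollary \ref{DISJ} identifies the cones for which it suffices that no point of one set dominates a point of the other.

\begin{corollary}
\label{DISJ}Let $C$ be a finitely closed cone in a RVS. The implication
\[
(X+C)\cap Y=\emptyset\ \Rightarrow\ \co(X)\cap\co(Y)=\emptyset
\]
holds for all decomposably $C$-antichain-convex $X$ and $Y$ if and only if $C$ satisfies condition 3 of Theorem \ref{MAIN}. If such a cone is symmetric, the conclusion can be strengthened to $(\co(X)+C)\cap\co(Y)=\emptyset$.
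\end{corollary}

\begin{proof}
For singletons $X$ the implication is (\ref{NEW}), which gives necessity. Conversely, $Y-X$ is decomposably $C$-antichain-convex and misses $C$. So Theorem \ref{MAIN} gives $0\notin\co(Y-X)=\co(Y)-\co(X)$. If $C=\Gamma$, then $\co(Y-X)$ misses $C$ by part 1 of Lemma \ref{BLOCK} and Lemma \ref{AVOID}.
\end{proof}

\subsection{Invariance of Pareto optima}

As in \cite{CQb}, let $\mathcal{O}(C,Y)$ be the set of $y\in Y$ such that $y+C$ contains no other point of $Y$. Theorem 5 there proves the equality below for pointed convex cones. Theorem \ref{OPT} gives its exact range among finitely closed cones. That range includes all the convex and all the symmetric ones, so it differs from the range of (\ref{NEW}).

\begin{theorem}
\label{OPT}Let $C$ be a finitely closed cone in a RVS. Then $\mathcal{O}(C,Y)=\mathcal{O}(C,\co(Y))$ for every decomposably $C$-antichain-convex $Y$ if and only if $C+C^s\subseteq C$.
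\end{theorem}

\begin{proof}
\emph{Only if part.} Suppose $c\in C$, $s\in C^s$ and $w=c+s\notin C$. Then $c\neq0$. For large $t\geq1$, the set $Y=[0,w]+\{0,-ts\}$ meets $C$ only at $0$, while $c=w-s\in\co(Y)$. So $0$ belongs to $\mathcal{O}(C,Y)$ but not to $\mathcal{O}(C,\co(Y))$.

\emph{If part.} Let $y\in\mathcal{O}(C,\co(Y))$ and take $A$ as in part 1 of Lemma \ref{BLOCK}. If one of its chains had two points, their difference in a suitable order would be a nonzero $c\in C$ with $y+\varepsilon c\in\co(A)$ for small $\varepsilon>0$. Hence $A=\{y\}$, and $y\in\mathcal{O}(C,Y)$.

For the reverse inclusion, take an element of $\mathcal{O}(C,Y)$. After translating the summands $Y_i$ of $Y$, we may assume that it is $0$ and that $0\in Y_i$ for all $i$. Then $Y_i\subseteq Y$ and $Y\cap C=\{0\}$. Let $z=\sum z_i\in C$ with $z_i\in\co(Y_i)$. We show that $z=0$.

Write $z_i$ as a combination, with positive coefficients, of as few points of $Y_i$ as possible (none if $z_i=0$). At most one of these points lies outside $\Gamma$. Indeed, suppose $u$ and $v$ both do. Then $[0,u]\subseteq Y_i$, and $v-\varepsilon u\notin\Gamma$ for small $\varepsilon>0$. So $[\varepsilon u,v]\subseteq Y_i$, and one point of this segment can replace $u$ and $v$.

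The remaining points lie in $\Gamma\setminus C=-C^s$. Thus $z_i$ is obtained by subtracting finitely many elements of $C^s$ from a vector $x_i$ such that $\varepsilon x_i\in Y_i$ for all small $\varepsilon>0$. Summing over $i$ gives
\[
x=\sum\nolimits_i x_i=z+s_1+\dots+s_m\quad\text{with }m\geq0\text{ and }s_j\in C^s.
\]
By hypothesis $x\in C$. Since $\varepsilon x\in Y$ for small $\varepsilon>0$, we get $x=0$. If $m\geq1$, then $-s_1=z+s_2+\dots+s_m\in C$, contrary to $s_1\in C^s$. So $m=0$ and $z=0$.
\end{proof}

\end{document}
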